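\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\Pump}{\mathrm{Pump}}

\begin{document}
\title{Decentralized Coded Caching with Departures: When Do Two Choices Lose a Constant Factor?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A centralized coded caching scheme with $n$ cache contents can be decentralized by letting each arriving user store the less used of two random contents. The delivery rate is then proportional to the maximum load of the greedy two-choice balls and bins process. With $hn$ users and no departures, this load is $h+\log_2\ln n+O(1)$. When an oblivious adversary schedules arrivals and departures, with at most $hn$ users present, the bounds known since the late 1990s have $O(h)$ in place of $h$.

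We show that whether this constant factor is real depends on whether users return. If every arrival has new random choices, then at any fixed time of any schedule the load is at most $h+O(h/\ln h)+\log_2\ln n$ with high probability, for all $h\ge2$. If users can return with their old choices, and $h$ lies between a large constant and $(\ln n)^{1/3}$, then a fixed schedule of length $n^{1+o(1)}$ forces load $(1+c)h+\log_2\ln n$ with probability $1-O(1/h)$, for an absolute constant $c>0$.
\end{abstract}

\section{Introduction}
In coded caching \cite{MN14}, a server uses the contents of the users' caches to satisfy many different demands with one broadcast. Centralized schemes design all caches together. Decentralized schemes \cite{MN15} let users come and go without disturbing the other caches, but the early ones needed a number of subpackets exponential in the coding gain \cite{SJTLD}.

Chen, Shanmugam and Dimakis \cite{CSD} avoided this cost with a translation from centralized to decentralized schemes. An arriving user samples two of the $n$ cache contents of a centralized scheme and stores the one that fewer users hold. Users are thus balls, contents are bins, and the rate is proportional to the maximum load of the greedy two-choice rule, which we call \textsc{Greedy}. With $m=hn$ balls and no deletions, this load is $h+\log_2\ln n+O(1)$ \cite{ABKU,BCSV}. For large $h$ the coding gain is therefore almost fully preserved. Once users can leave, the guarantee of \cite{CSD} weakens by a constant factor.

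This factor is an old gap in the theory of balanced allocations. The analyses of Cole et al.\ \cite{Cole} and V\"ocking \cite{Vocking} give load $O(h)+\log_2\ln n$ under oblivious deletions. In the other direction, Bansal and Kuszmaul \cite{BK} showed that \textsc{Greedy} can exceed $m/4$ by $\Omega(\sqrt m)$ on four bins. They also proved an $m^{\Omega(1)}$ excess, for every rule that ignores the identities of balls, when deleted balls can be reinserted with the same choices. Neither bound decides the coefficient of $h$.

The same coefficient determines the space efficiency of two-choice hash tables whose items never move. Bender et al.\ \cite{paging} needed it to be one, and for lack of such a bound they replaced \textsc{Greedy} by a rule with three choices (see also \cite{tiny}). A coefficient of one is also known for a modified two-choice rule without reinsertions \cite{BK} and for rules that move balls \cite{HI}. Random deletions are studied in \cite{BFKN}. For \textsc{Greedy} against an oblivious adversary the question has, to our knowledge, been open both with and without reinsertions.

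\textbf{Our Contributions:} We answer the question in both models, and the answers differ.
\begin{enumerate}
\item Without reinsertions, no constant factor is lost. For $h\ge2$, at any fixed time of a schedule of any length, the maximum load is at most $h+O(h/\ln h)+\log_2\ln n$ with high probability.
\item With reinsertions, a constant factor is lost. For $h_0\le h\le(\ln n)^{1/3}$, a fixed schedule of almost linear length forces load $(1+c)h+\log_2\ln n$ with probability $1-O(1/h)$. Hence no bound of the form $(1+o(1))h+O(\log\log n)$ holds in this model.
\item For the scheme of \cite{CSD} with target gain $g$ and $h\gg\ln\ln n$, the gain remains $(1-o(1))g$ under oblivious departures and new arrivals. If also $h\le(\ln n)^{1/3}$, users who return with their old choices can reduce it to $g/(1+c)$.
\end{enumerate}

In short, a returning user should sample its two contents again, and should not obtain them by hashing its identity. The lower bound is asymptotic: our constant $c$ is very small and $h_0$ is very large.

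\section{Problem Setting}
\subsection{Coded caching with two choices}
A server has $N$ files, each cache holds $M$ files, and at most $K$ users are present at any time. We are given a centralized scheme for $K'$ virtual users with rate $R_c$, hence with coding gain $g=K'(1-M/N)/R_c$. We write
\[
m=K,\qquad n=K',\qquad h=m/n .
\]
Each user (ball) has two \emph{candidates}, which are independent uniform elements of the set of $n$ virtual cache contents (bins). On arrival it takes the candidate of smaller load, and the first candidate in case of a tie. It keeps this bin until it leaves.

Let $X_i$ be the load of bin $i$. The delivery phase of \cite{CSD} runs the centralized delivery $\max_iX_i$ times, serving one user of each nonempty bin per run. Its rate is
\begin{equation}\label{eq:rate}
R_d=R_c\max_iX_i .
\end{equation}
Perfect balance would give $R_ch=K(1-M/N)/g$.

\subsection{Two types of schedules}
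A \emph{schedule} is a sequence of insertions and deletions of named balls. It starts from the empty system and never has more than $m$ balls present. It is fixed before the candidates are drawn, so the adversary is oblivious.
\begin{enumerate}
\item \textit{Type I (new users).} Each ball is inserted at most once. This is the model of \cite{CSD}.
\item \textit{Type II (returning users).} A deleted ball may be inserted again. It has the same two candidates as before, and chooses between them by their current loads.
\end{enumerate}

\subsection{Objective}
For each type, we want to know whether the excess of $\max_iX_i$ over $h+\log_2\ln n$ is $o(h)$.

\section{Preliminary}
We use the Azuma--Hoeffding inequality and the bound $\Pr(\Bin(m,p)\ge z)\le(emp/z)^z$. We also use the following form of Bernstein's inequality. If $O(h)$ martingale differences have a uniformly bounded conditional exponential moment, then for fixed $\epsilon>0$ some partial sum exceeds $\epsilon h$ in absolute value with probability only $e^{-\Omega(h)}$.

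\textsc{Greedy} is \emph{monotone}: if $X\le X'$ coordinatewise, this remains true after the same ball is inserted in both systems. Indeed, if the ball goes to $i$ under $X$ and $X_i=X'_i$, then it also goes to $i$ under $X'$.

Finally, we need a version of Harris' theorem.

\begin{theorem}[\cite{HM}]\label{thm:harris}
Let a Markov kernel $P$ and a function $\varphi\ge0$ satisfy $P\varphi\le\lambda\varphi+B_0$ with $\lambda<1$. Suppose that for some $B_1>2B_0/(1-\lambda)$, $p>0$ and probability measure $\nu$, we have $P(x,\cdot)\ge p\nu$ whenever $\varphi(x)\le B_1$. Then $P$ contracts the distance $\int(1+\beta\varphi)\,d|\mu-\mu'|$ between probability measures by a factor less than one. This factor and $\beta>0$ depend only on $\lambda,B_0,B_1,p$.
\end{theorem}

\section{Our Analysis of the Dynamic Scheme}

\subsection{New users: no constant factor is lost}

\begin{theorem}\label{thm:upper}
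For every $c>0$ there is a constant $C$ such that the following holds for all $n\ge2$ and $h\ge2$. At any fixed time of any Type I schedule,
\[
\max_iX_i\le h+\frac{Ch}{\ln h}+\log_2\ln n
\]
with probability at least $1-m^{-c}$.
\end{theorem}

The main step is to show that almost all bins have load at most $(1+o(1))h$. A set $S$ containing a fraction $\alpha$ of the bins must receive the balls with both candidates in $S$, which are about a fraction $\alpha^2$ of all balls. We control the balls that $S$ receives beyond these.

Assume that $h$ is large. Let $\tau=48/\ln h$, $m'=(1+\tau)m$ and $h'=m'/n$. At time $t$, let $m_t$ be the number of balls and $X_t(S)$ the total load of $S$. With $\alpha=|S|/n$, define
\begin{align*}
\Phi_t(S)&=X_t(S)-\alpha^2m_t-\alpha(1-\alpha)m',\\
V_t&=\max_S\Phi_t(S).
\end{align*}
Then $0\le V_t\le m$. Writing $\omega=(m'-m_t)/n^2>0$, we have
\begin{equation}\label{eq:phi}
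\Phi_t(S)=X_t(S)-h'|S|+\omega|S|^2 ,
\end{equation}
so $\sum_i(X_i-h')_+\le V_t$.

Let $\Inv_t(S)$ be the number of pairs $i\in S$, $j\notin S$ with $X_i\le X_j$ at time $t$. The first lemma is deterministic. It says that a set which nearly maximizes $\Phi_t$ is nearly a set of heaviest bins.

\begin{lemma}\label{lem:inv}
For every $S$ and $t$,
\[
\frac{2\,\Inv_t(S)}{n^2}\le\frac{5\,(V_t-\Phi_t(S))}{\tau m}.
\]
\end{lemma}
\begin{proof}
Put $y_i=(X_i-h')/\omega+2|S|$ and $\Gamma=(V_t-\Phi_t(S))/\omega$. Removing a set $A\subseteq S$, or adding a set $B$ disjoint from $S$, cannot raise \eqref{eq:phi} above $V_t$. Hence
\[
|A|^2-\sum_{i\in A}y_i\le\Gamma,\qquad |B|^2+\sum_{j\in B}y_j\le\Gamma .
\]
Take $B=\{j\notin S:y_j\ge0\}$. For $j\in B$, let $a_j$ be the number of $i\in S$ with $y_i\le y_j$. The first inequality gives $a_j^2-a_jy_j\le\Gamma$, so $a_j\le y_j+\sqrt\Gamma$. The second then gives
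\[
\sum_{j\in B}a_j\le\Gamma-|B|^2+|B|\sqrt\Gamma\le5\Gamma/4 .
\]
Every remaining pair counted by $\Inv_t(S)$ has $y_i\le0$. Exchanging $S$ with its complement and $y$ with $-y$ in this argument bounds their number by $5\Gamma/4$ as well. Finally, $\omega n^2\ge\tau m$.
\end{proof}

Thus a set collects extra balls at a rate at most proportional to its distance from the maximum. However long the schedule is, only $m$ insertions are visible in the current state, and these are to few to close the distance.

\begin{lemma}\label{lem:bulk}
For all sufficiently large $h$, every Type I schedule and every $t$,
\[
\Pr\bigl(V_t>5mh^{-1/8}\bigr)\le e^{-n\sqrt h}.
\]
\end{lemma}
\begin{proof}
Number the balls present at time $t$ as $1,\dots,r$ in order of insertion, and let $t_k$ be the time just before ball $k$ is inserted. These times are not random. Say that a ball is \emph{drawn into}~$S$ if it is placed in $S$ and its other candidate is outside $S$. Let $I_k(S)$ count such balls among $1,\dots,k$. Let $\eta_k(S)$ be the probability that ball $k$ is drawn into $S$, given the history up to $t_k$, and let $\Sigma_k=\eta_1+\dots+\eta_k$. Since ball $k$ is new,
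\begin{equation}\label{eq:eta}
\eta_k(S)\le2\,\Inv_{t_k}(S)/n^2 .
\end{equation}
Let $e_u(S)$ count the balls present at time $u$ with both candidates in $S$.

Put $\lambda=mh^{-1/4}$. By the Azuma--Hoeffding inequality, except with probability $f=6m2^ne^{-2n\sqrt h}$,
\[
|I_k(S)-\Sigma_k(S)|\le\lambda,\qquad|e_u(S)-\alpha^2m_u|\le\lambda
\]
for all $S$, all $k$ and all $u\in\{t_1,\dots,t_r,t\}$. Assume this, and assume that $V_{t_k}\le v$ for all $k$, where $v\ge0$. Fix $S$ and let
\[
U_k=v+\alpha(1-\alpha)m'+2\lambda-\Sigma_k(S).
\]
Balls $1,\dots,k-1$ are present at time $t_k$, so $X_{t_k}(S)\ge e_{t_k}(S)+I_{k-1}(S)$. Therefore $V_{t_k}-\Phi_{t_k}(S)\le U_{k-1}$. By \eqref{eq:eta} and Lemma~\ref{lem:inv},
\[
U_k\ge\Bigl(1-\frac5{\tau m}\Bigr)U_{k-1}.
\]
Since $r\le m$ and $\tau m\ge30$, we get $U_r\ge e^{-6/\tau}v=h^{-1/8}v$. As $X_t(S)=e_t(S)+I_r(S)$,
\[
\Phi_t(S)\le v+4\lambda-U_r\le(1-h^{-1/8})v+4\lambda .
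\]
For $p(v)=\sup_t\Pr(V_t>v)$, we have shown
\[
p\bigl((1-h^{-1/8})v+4\lambda\bigr)\le m\,p(v)+f .
\]
Start from $p(m)=0$ and iterate $d=\lceil h^{1/8}\ln h\rceil$ times. The argument of $p$ falls to at most $m/h+4\lambda h^{1/8}\le5mh^{-1/8}$. The probability is at most $(m+1)^df\le e^{-n\sqrt h}$, because $d\ln(m+1)=O(nh^{1/8}\ln^2h)$.
\end{proof}

Theorem~\ref{thm:upper} follows by layered induction as in \cite{ABKU,Cole}, using Lemma~\ref{lem:bulk} as the base case. The details are in Appendix~\ref{app:upper}.

\subsection{Returning users: a constant factor is lost}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,h_0>0$ such that the following holds whenever $h_0\le h\le(\ln n)^{1/3}$. There is a Type II schedule of at most $ne^h$ operations after which
\[
\max_iX_i\ge(1+c)h+\log_2\ln n
\]
with probability at least $1-C/h$.
\end{theorem}

A heavy bin receives a ball only if the other candidate is at least as heavy, which is unlikely for a new ball. With returning balls, the adversary can rehearse its final insertions in reverse order. During the rehearsal it spreads a \emph{mark} from a few bins to all the bins that will later influence them. It then lowers the unmarked bins and performs the insertions. The original bins grow at the normal speed although they are already full, since everything they interact with is full too.

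The adversary never sees the state, so marks must be stored, copied and restored by \textsc{Greedy} itself. We build on two ideas of \cite{BK}: deleting balls that repaired an imbalance brings that imbalance back, and reinsertions allow a bias to accumulate. The main additional ingredient is an amplifier, which lets marks survive exponentially many rounds of copying.

\textbf{Batches:} A \emph{batch} $G$ of \emph{mass} $\mu$ is a list of $\mu n$ balls that are inserted in order and deleted together. Masses are rounded to multiples of $1/n$. The \emph{value} $G(v)$ is the number of its balls in bin $v$, minus $\mu$. The \emph{deviation} of $v$ is its load minus the average load. It equals the sum of the values of the present batches.

A batch that is inserted only once is \emph{fresh}, and the deviation just after its insertion is its \emph{residual}. A \emph{register} is a fresh batch of mass $L=h/5$. Other fresh batches are called \emph{pieces}. We use three operations.
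\begin{itemize}
\item $\Merge(G_1,\dots,G_r)$ deletes these batches, then inserts and returns a register.
\item $\Split(G,\ell)$ deletes $G$, inserts a piece of mass $\ell$ and then a register, and returns both.
\item $\Pump(G\to H,B,r)$ repeats the following $r$ times: delete $G$, insert $B$, insert a new register named $G$, and set $H\leftarrow\Merge(H,B)$.
\end{itemize}
Residuals will be of constant size. Up to such noise, $\Merge$ adds values, $\Split$ divides a value between two batches, and $\Pump$ moves one unit from $G$ to $H$ wherever a ball of $B$ lands.

\textbf{Parameters:} The schedule is Algorithm~\ref{alg:adv}. It uses absolute constants $\delta$ (small), $k$ (a large integer), and $a,\epsilon,c_1$ (small), chosen in this order. We put
\begin{gather*}
A=\lfloor ah\rfloor,\qquad b=A/100,\qquad\sigma=e^{-c_1h/2},\\
J=\lceil\ln(1/\sigma)/(10\sigma)\rceil,\qquad s=J\sigma .
\end{gather*}
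Thus $s=c_1h/20+o(1)$ and $e^{2s}=O(\sigma^{-1/5})$. We take $c_1\le1$ small enough that $s+1\le b$. The batches $E_1,\dots,E_J$ are disjoint and have mass $\sigma$ each.

\begin{algorithm}[t]
\caption{An oblivious schedule with returning users}
\label{alg:adv}
\begin{algorithmic}
\Procedure{Boost}{}
 \State Take a batch $B$ of mass $\delta$, not used before.
 \State $(P,G)\leftarrow\Split(Z,b)$. Insert a register $H$.
 \State $\Pump(G\to H,B,4k)$.
 \State $(Q,H)\leftarrow\Split(H,2k)$. $W\leftarrow\Merge(Q)$.
 \State $\Pump(W\to H,B,2k)$.
 \State $Y\leftarrow\Merge(Y,W)$. $Z\leftarrow\Merge(P,G,H)$.
\EndProcedure
\Procedure{Round}{$E$}
 \State \emph{Amplify:} call \textsc{Boost} $11A$ times.
 \State \emph{Normalize:} $(P,G)\leftarrow\Split(Y,A)$.
 \State \quad $Z\leftarrow\Merge(Z,G)$. $Y\leftarrow\Merge(P)$.
 \State \emph{Share:} $\Pump(Z\to Y,E,A)$.
 \State \quad $\Pump(Y\to Z,E,A)$.
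 \State \emph{Clean:} $(P,Y)\leftarrow\Split(Y,b)$. $Z\leftarrow\Merge(Z,P)$.
\EndProcedure
\Procedure{Schedule}{}
 \State \emph{Seed:} insert a register $Y$, a piece $P$ of mass $A$,
 \State \quad and a register $Z$. $Y\leftarrow\Merge(Y,P)$.
 \State Call \textsc{Round}$(E_j)$ for $j=1,\dots,J$.
 \State \emph{Lower:} delete $Y$. Insert a piece $P$ of mass $b$,
 \State \quad then a piece of mass $h-L-b$. Delete $P$.
 \State \emph{Return:} insert $E_J,E_{J-1},\dots,E_1$.
 \State Insert $n$ new balls.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Before \emph{Lower}, the system holds at most four registers and other batches of total mass at most $2A$. After \emph{Lower}, it has mass $h-b$. So the capacity is respected. A round has $O(h^2n)$ operations, and the whole schedule has at most $ne^h$.

\begin{definition}
Between rounds only $Y$ and $Z$ are present. A bin $v$ is \emph{blank} if $|Y(v)|,|Z(v)|\le3\epsilon h$. It is \emph{marked} if $-2A\le Y(v)\le-A/4$ and $|Y(v)+Z(v)|\le\epsilon h$. The state is \emph{regular} if at most $\sqrt\sigma\,n$ bins are not blank and $\frac1n\sum_iX_i^4\le h^4$.
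\end{definition}

We view a batch as a graph on the bins, in which each ball joins its two candidates.

\begin{lemma}\label{lem:round}
Condition on a history that ends in a regular state, with a fraction $q$ of the bins not blank. Run \textsc{Round}$(E)$ with an unused batch $E$ of mass $\sigma$. For each bin $v$, the following hold except with probability $2\sigma q+O(\sigma^2)$.
\begin{enumerate}
\item If $v$ is blank, it is blank after the round.
\item If $v$ is marked, then its component in $E$ is a single bin or a single edge, and all bins of this component are marked after the round.
\end{enumerate}
\end{lemma}

The proof occupies Appendices~\ref{app:tree}--\ref{app:round}. Theorem~\ref{thm:lower} is deduced in Appendix~\ref{app:lower}.

\subsection{The delivery rate}
Substituting the two theorems in \eqref{eq:rate} gives the following.

\begin{corollary}
Apply the translation of \cite{CSD} to a centralized scheme with $K'$ users, rate $R_c$ and gain $g$, and let $h=K/K'\ge2$. At any fixed time of any Type I schedule, with probability at least $1-K^{-c}$ for any fixed $c$,
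\[
R_d\le\Bigl(1+O\Bigl(\frac1{\ln h}\Bigr)\Bigr)\frac{K(1-M/N)}g+R_c\log_2\ln K'.
\]
If $h_0\le h\le(\ln K')^{1/3}$, there is a Type II schedule after which, with probability $1-O(1/h)$,
\[
R_d\ge(1+\Omega(1))\frac{K(1-M/N)}g+R_c\log_2\ln K'.
\]
\end{corollary}

\section{Conclusion}
The constant factor in the dynamic two-choice bound can be removed for new users, and cannot be removed for returning users. For new users we have not determined the lower order term. Our bound is $O(h/\ln h)$, while the lower bound of \cite{BK}, on four bins, is $\Omega(\sqrt h)$. For returning users we do not know the exact constant, or how far beyond $(\ln n)^{1/3}$ the loss persists.

\appendix

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We may assume that $h$ exceeds a large constant depending on $c$. Otherwise we enlarge the capacity $m$ and adjust $C$.

For an integer $y$, let $f(y,\beta)$ be the supremum over $t$ of the probability that more than $\beta n$ bins have load at least $y$ at time $t$. A bin of load at least $y+k$ contains at least $k$ balls that were inserted when both their candidates had load at least $y$. A union bound over the insertion times of the present balls gives
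\begin{equation}\label{eq:layer}
f(y+k,\beta')\le mf(y,\beta)+\Pr\bigl(\Bin(m,\beta^2)\ge z\bigr),
\end{equation}
where $z=k\max(1,\beta'n)$. If $k\beta'\ge e^2h\beta^2$, the last term is at most $e^{-z}$.

Let $y_0=\lceil h'+5h^{0.9}\rceil$. Lemma~\ref{lem:bulk} and $\sum_i(X_i-h')_+\le V_t$ give
\[
f(y_0,h^{-1/40})\le e^{-n\sqrt h}\le e^{-m^{0.1}}.
\]
Apply \eqref{eq:layer} fourteen times with $k=\lceil h^{0.99}\rceil$ and $\beta'=\beta^{3/2}$. The condition holds because $\sqrt\beta\le h^{-1/80}$. This raises $y$ by $O(h^{0.99})$ and ends with $h^{-8}\le\beta\le h^{-7}$. In each step,
\[
z\ge h^{0.99}(nh^{-8})^{0.1}\ge m^{0.1}.
\]
If $n<h^7$, then $\beta n<1$, and no more steps are needed.

Otherwise $m\le n^{8/7}$. Apply \eqref{eq:layer} with $k=1$ and $\beta'=\max(e^2h\beta^2,n^{-2/3})$, so that $z\ge n^{1/3}\ge m^{0.1}$. The quantity $e^2h\beta$ starts below $1/e$ and is squared at each step until $\beta=n^{-2/3}$. This takes at most $\lceil\log_2\ln n\rceil$ steps. Finally, apply \eqref{eq:layer} with $\beta'=0$ and $k=\lceil6c\rceil+6$. Its last term is at most
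\[
(hn^{-1/3})^k\le m^{-k/6}\le m^{-c-1}.
\]

In both cases the final level is at most $h+O(h/\ln h)+\log_2\ln n$. The probability that some bin reaches it is at most
\[
(m+1)^{17+\log_2\ln n}e^{-m^{0.1}}+m^{-c-1}\le m^{-c}.
\]
This proves the theorem. \hfill$\square$

\subsection{The tree model}\label{app:tree}
From now on, $h_0\le h\le(\ln n)^{1/3}$, and $o(1)$ refers to $h\to\infty$.

Condition on the current state. Consider a stretch of $O(h)$ batch operations, such as one round, that inserts only batches not used before the stretch. Its \emph{tree model} is defined as follows. For each such batch, of mass $\mu$, every bin has a Poisson$(2\mu)$ number of incident balls leading to new child bins. Each ball has a uniform position in its batch, and a fair bit says which end is its first candidate. Each child independently receives the initial values of a uniformly random bin of the actual system. The root is \emph{typical} if its initial values are also drawn in this way.

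\begin{lemma}\label{lem:tree}
The evolution of any set of at most $e^h$ given bins, together with their neighbours in one specified batch of mass at most one, can be coupled with independent trees rooted at these bins, with failure probability at most $e^{-10h}$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ initially contain these bins and neighbours. Scan the insertions backwards in time. When an inserted ball has a candidate in $\mathcal C$, reveal the ball and add its other candidate to $\mathcal C$. The revealed balls and the initial values in $\mathcal C$ determine the evolution in question.

An unrevealed ball is uniform among the pairs that avoid some subset of $\mathcal C$. While $|\mathcal C|\le n/2$, it therefore enlarges $\mathcal C$ with probability at most $4|\mathcal C|/n$. There are $O(h^2n)$ insertions. By Markov's inequality, $|\mathcal C|$ reaches $n^{1/10}$ with probability at most $e^{O(h^2)}n^{-1/10}$. Below this size, the exploration differs from that of the trees only through cycles, sampling without replacement, and the Poisson approximation of binomials. These cost $h^{O(1)}n^{-4/5}$ in total. Now use $\ln n\ge h^3$.
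\end{proof}

We work in the tree model up to the end of Appendix~\ref{app:round}. By symmetry, a ball incident to a typical bin is placed there with probability $1/2$. So all values at a typical bin have mean zero.

During a fresh batch, measure time by the mass inserted, and let $D_t$ be the deviation of a typical bin. The far end of a fresh ball has not yet interacted with the near end, and will never influence it again. Consider a bin, or several bins joined by balls that are not fresh. Given their past, their deviations evolve as independent Markov chains. Each decreases at unit speed and jumps up by one at rate
\begin{equation}\label{eq:chain}
r_t(x)=\Pr(D_t>x)+\Pr(D_t\ge x)\in[0,2].
\end{equation}
This is the mean-field description of \cite{Mitz}. If $D_t'$ is an independent copy of $D_t$ and $\psi$ is increasing, symmetrization gives
\begin{equation}\label{eq:cov}
\E\bigl[(r_t(D_t)-1)\psi(D_t)\bigr]=-\tfrac12\E|\psi(D_t)-\psi(D'_t)| .
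\end{equation}
Since $\E\,r_t(D_t)=1$, the choice $\psi(x)=x$ yields
\begin{equation}\label{eq:var}
\E D_t^2\le\E D_0^2+t .
\end{equation}

\subsection{A long fresh batch erases the deviation}

\begin{lemma}\label{lem:level}
Let $\theta=1/24$. There are absolute constants $\gamma,C>0$ such that the following holds for large $\ell$. Suppose that a fresh batch of mass $\ell$ starts with $\E(|D_0|-\gamma\ell/2)_+\le1/\ell$. Then there is a law $\pi$ with
\[
\Bigl|\int x\,d\pi\Bigr|\le2/\ell,\qquad\int e^{\theta|x|}\,d\pi\le C,
\]
such that, from any starting deviation $|x|\le\gamma\ell$, the law of the residual is within $e^{-\gamma\ell}$ of $\pi$ in total variation.
\end{lemma}
\begin{proof}
We use the potential $\varphi(x)=\cosh\theta x$, as in \cite{PTW}. Let $\psi(x)=\sinh\theta x$.

\emph{The typical bin.} Let $D$ have mean zero and median $\mu$, say $\mu\ge0$, and let $D'$ be an independent copy. Then
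\[
\E|\psi(D)-\psi(D')|\ge\E|\psi(D)-\psi(\mu)|=:u .
\]
Clearly $u\ge\E|\psi(D)|-\psi(\mu)$. Moreover $\E D_-=\E D_+\ge\mu/2$ and $\Pr(D<0)\le1/2$, so convexity gives $u\ge\E\psi(D_-)\ge\psi(\mu)/2$. Hence $3u\ge\E|\psi(D)|\ge\E\varphi(D)-1$.

The generator of \eqref{eq:chain}, applied to $\varphi$, is at most
\begin{equation}\label{eq:gen}
(r_t-1)\theta\psi+2\theta^2\varphi .
\end{equation}
With \eqref{eq:cov}, this gives $\frac d{dt}\E\varphi(D_t)\le-\frac\theta{12}\E\varphi(D_t)+\frac\theta6$. Thus
\begin{equation}\label{eq:pot}
\E\varphi(D_t)\le e^{-\theta t/12}\,\E\varphi(D_0)+2 .
\end{equation}

The probabilities $p_j$ that a typical load is at least $j$ satisfy $p_j'=p_{j-1}^2-p_j^2$. For two solutions, $\sum_j|p_j-\tilde p_j|$ is nonincreasing, since its derivative is bounded by a telescoping sum. This sum is the least expected distance in a coupling of the two loads. Truncate $D_0$ to its possible values in $[-\gamma\ell,\gamma\ell]$, which moves it by at most $1/\ell$ in expectation. Apply \eqref{eq:pot} to the evolution from the truncated law, centered at its own mean. We obtain an absolute $C_0$ with
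\[
\E|D_t|\le C_0\qquad\text{for }t\ge t_0:=12(\gamma\ell+1).
\]

\emph{A given bin.} For $t\ge t_0$, Markov's inequality gives $r_t(x)\le1/4$ for $x\ge8C_0$, and $r_t(x)\ge7/4$ for $x\le-8C_0$. By \eqref{eq:gen}, the kernel $P$ of any later time interval of length $T$ satisfies
\[
P\varphi\le e^{-c'T}\varphi+C'(1-e^{-c'T})
\]
with absolute constants $c',C'>0$.

Choose $x_0$ with $\varphi(x_0)=3C'$, and an integer $T>x_0+8C_0+1$. From any $|x|\le x_0$, the chain makes no jump for time $T-1$ with probability at least $e^{-2T}$. In the last unit of time, with probability bounded below, it reaches exactly the largest load that had deviation at most $x_0$ at the start of the interval. Indeed, at most $2x_0$ jumps are needed, all at rates in $[7/4,2]$. So Theorem~\ref{thm:harris} applies to all these kernels, with the same constants.

Since rates are at most two, a chain started at $|x|\le\gamma\ell$ has $\E\varphi\le e^{O(\gamma\ell+1)}$ up to time $t_0+T$. The final laws from two such starting points are therefore at weighted distance $e^{O(\gamma\ell)-\Omega(\ell)}$. This is at most $e^{-\gamma\ell}$ if $\gamma$ is small. The drift inequality bounds their exponential moments by an absolute constant. Let $\pi$ be one of these laws.

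Finally, the mean residual is a $1$-Lipschitz function of the starting point. This is because $r_t$ is nonincreasing, so chains started at $x$ and $x+1$ can be coupled to differ by $0$ or $1$. Its average over $D_0$ is zero, and it varies by $O(e^{-\gamma\ell})$ on $[-\gamma\ell,\gamma\ell]$. So the mean of $\pi$ is at most $1/\ell+O(e^{-\gamma\ell})$ in absolute value.
\end{proof}

Call a fresh batch \emph{long} if its mass is at least $b$. Starting from a regular state, all loads and values of a typical bin have fourth moment $O(h^4)$. In Appendix~\ref{app:round} we verify the following hypothesis.
\begin{quote}
(H) At the start of each long batch, of mass $\ell$, we have $\Pr(|D_0|>\gamma\ell/2)\le h^{-10}$.
\end{quote}
By Cauchy--Schwarz, (H) implies the hypothesis of Lemma~\ref{lem:level}. For each long batch and each bin under consideration, we can then draw an \emph{ideal residual} with law $\pi$, independently of the past and of the other bins. If the bin starts with deviation at most $\gamma\ell$ in absolute value, its residual equals the ideal one except with probability $e^{-\gamma\ell}$.

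\subsection{Pumps and boosts}
Suppose that $\Pump(G\to H,B,r)$ starts just after a fresh batch with residual $\xi_0$. Let $\xi_1,\dots,\xi_{2r}$ be the following residuals. At any bin, the $i$th cycle has the exact effect
\begin{equation}\label{eq:pump}
\begin{aligned}
G&\leftarrow G-B+\xi_{2i-1}-\xi_{2i-2},\\
H&\leftarrow H+B+\xi_{2i}-\xi_{2i-1},
\end{aligned}
\end{equation}
where $B$ denotes the value of the batch in this cycle.

\begin{lemma}\label{lem:pump}
Let $\{u,w\}$ be an isolated edge of $B$, and let $z_0=G(u)-G(w)\ge0$ initially. Suppose that, at both bins, the residuals and the partial sums of the two residual differences in \eqref{eq:pump} are at most $\rho$ in absolute value. Then the ball is placed at $u$ in $\min\{r,(r+z_0)/2\}+O(\rho+1)$ cycles.
\end{lemma}
\begin{proof}
Let $z$ be $z_0$, minus the number of placements at $u$ so far, plus the number at $w$. When the ball is inserted, the load of $w$ minus that of $u$ is within $4\rho$ of $z$. So $z$ moves one step towards zero whenever $|z|>4\rho$. It ends within $4\rho+1$ of $(z_0-r)_+$.
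\end{proof}

The next lemma gives the amplifier. In the single-edge case, a marked bin makes the first pump divide its placements unevenly between the two ends. The short piece $Q$ caps both shares, so an uneven division loses more. The second pump shares this loss between the two bins.

\begin{lemma}\label{lem:boost}
The constants $\delta$ and $k$ can be chosen so that the following holds for all small $a$. Assume (H) during a call of \textsc{Boost}, and condition on the past of a bin $v$ with $|Y(v)|\le\gamma L/2$. There is a variable $U$, with an exponential moment bounded by absolute constants, such that except with probability $e^{-\Omega(h)}$:
\begin{itemize}
\item every fresh batch of the call starts with deviation at most $|Y(v)|+3b+U$ in absolute value at $v$;
\item all residuals of registers at $v$ are ideal;
\item the call changes $Y(v)$ by an amount $\Delta$ with $|\Delta|\le U$.
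\end{itemize}
Set $\Delta=0$ on the exceptional event. Then $\E\Delta=o(1)$ if $|Y(v)|\le\gamma b$, and $\E\Delta\le-1$ if $Y(v)\le-5b$.
\end{lemma}
\begin{proof}
Let $U$ be a large constant times the sum of the following: the absolute values of the $O(k)$ ideal residuals at $v$, the degree of $v$ in $Q$, and $k(1+\deg_Bv)$. Except with probability $e^{-\Omega(h)}$, we have $U\le b$ and $v$ has degree at most $4b$ in $P$, so $|P(v)|\le3b$. The three assertions follow by induction over the operations, from \eqref{eq:pump} and Lemma~\ref{lem:level}. The bound on the starting deviation of a batch uses (H) only for earlier batches.

Let $W^*$ be $W(v)$ just before the last line of \textsc{Boost}. Then $\Delta$ is $W^*$ plus a difference of two residuals, so $\E\Delta=\E W^*+o(1)$.

\emph{A reference run.} The component of $v$ in $B$ has expected size $O(1)$, as $\delta$ is small. In the reference run on this component, every long batch has its ideal residual, including $P$. Then $G$ and $H$ start as differences of ideal residuals. Their later values, and those of $Q$ and $W$, do not depend on the state before the call. Let $W^0$ be the resulting value of $W^*$.

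The piece $P$ starts from deviation $Y$. The other bins of the component are typical. So if $|Y(v)|\le\gamma b$, then by (H) the actual run agrees with the reference run except with probability $O(h^{-10})$. The same is true if $v$ is itself typical, and in that case $\E W^*=0$. All second moments are $O(h^2)$. Hence $\E W^0=o(1)$, and the first drift claim follows.

\emph{The case $Y(v)\le-5b$.} Now $G(v)\ge b$ after the first split, except with probability $e^{-\Omega(h)}$. We compare $W^*$ with $W^0$.

If $v$ has no ball of $B$, then $G(v)$ has no effect on $H$, $Q$ or $W$. So $W^*=W^0$ outside the exceptional event.

The component has two or more edges with probability $O(\delta^2)$. Given the component, both variables have expected absolute value $O(k(1+\deg_Bv))$, apart from the exceptional event. This case contributes $O(\delta^2k)+o(1)$ to $\E(W^*-W^0)$.

The component is a single edge $\{v,w\}$ with probability $2\delta e^{-4\delta}\ge\delta$. Fix a small $\eta>0$, and then take $\delta$ small and $k$ large. We claim that with conditional probability $1-O(\eta)$, the values at $(v,w)$ are the following, up to $O(\eta k)$:
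\[
\begin{array}{l|c|c}
 &\text{reference}&\text{actual}\\ \hline
H\text{ after the first pump}&(2k,2k)&(4k,0)\\
Q,\text{ and the initial }W&(2k,2k)&(2k,0)\\
W\text{ after the second pump}&(k,k)&(0,0)
\end{array}
\]
The first and last rows follow from \eqref{eq:pump} and Lemma~\ref{lem:pump}. Here $\rho\le\eta k$ with the required probability, by Kolmogorov's inequality.

For the middle row, note that $Q$ starts from deviation $\xi-H$, where $\xi$ is the last residual. By \eqref{eq:pump}, its second moment at a typical bin is $O(\delta k^2+k)$. By \eqref{eq:var} and Chebyshev's inequality, $\Pr(|D_t|>\eta k)\le\eta/2$ throughout $Q$. Hence, outside $[-\eta k,\eta k]$, the chain \eqref{eq:chain} drifts towards zero at a speed in $[1-\eta,1]$. Its martingale part has variance at most $4k$. Up to $O(\eta k)$, a starting deviation $-4k$ therefore becomes $-2k$, and starting deviations $-2k$ and $0$ become $0$. The value of $Q$ is the change in deviation. This proves the claim.

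Outside the exceptional events, the conditional second moments are $O(k^2)$. So the conditional mean of $W^*-W^0$ is $-k+O(\sqrt\eta\,k)\le-k/2$. Altogether,
\[
\E\Delta\le-\delta k/2+O(\delta^2k)+o(1),
\]
which is at most $-1$ for small $\delta$ and $k\ge8/\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
By Lemma~\ref{lem:tree}, it suffices to work in the tree model. We follow a blank or marked bin through the round, assuming (H), and verify (H) at the end. Constants in $O(\epsilon h)$ below do not depend on $a$ or $\epsilon$.

Say that a bin has a \emph{fault} if one of the following happens there.
\begin{enumerate}
\item A long batch of mass $\ell$ starts with deviation in $[-\gamma\ell,\gamma\ell]$, but its residual is not ideal.
\item An ideal residual, or a partial sum of their differences as in Lemma~\ref{lem:pump}, exceeds $\epsilon h$ in absolute value.
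\item The degree in a piece of mass $\ell\in\{b,A\}$ exceeds $4\ell$.
\item The exceptional event of Lemma~\ref{lem:boost} occurs, or $U>\epsilon h$, or a partial sum of the increments $\Delta$ differs from the sum of their conditional means by more than $\epsilon h$.
\item The piece in \emph{Normalize} starts from deviation at least $10A$ and gives the bin more than $\epsilon h$ balls.
\end{enumerate}
The first four types have probability $e^{-\Omega(h)}$, by Lemmas~\ref{lem:level} and~\ref{lem:boost} and Bernstein's inequality. For the fifth we use the following fact.
\begin{quote}
(F) Under (H), a bin that starts a piece of mass $\ell\in\{b,A\}$ with deviation at least $10\ell$ receives a number of balls dominated by Poisson$(1)$.
\end{quote}
Indeed, its deviation stays at least $9\ell$. A typical bin gets that high only if it starts above $\gamma\ell/2$ or has degree at least $8\ell$ in the piece. So the rate \eqref{eq:chain} is $O(h^{-10})$.

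For a small enough $c_1>0$, a fault thus has probability at most $e^{-c_1h}=\sigma^2$. None of these estimates depends on $\sigma$, so this choice is not circular. Now assume that there is no fault.

\emph{Amplify.} At a blank bin, $|Y|$ stays below $5\epsilon h$. We take $\epsilon$ small compared with $\gamma a$, so the first drift bound of Lemma~\ref{lem:boost} applies throughout. At a marked bin, $Y$ stays in $[-C_2A,-5b]$ for an absolute constant $C_2$, and ends below $-11A$. We take $a$ small enough that $C_2A\le\gamma L/4$, so the second drift bound applies throughout. In both cases $|Y+Z|\le\epsilon h$ at the end. For small $a$, all later registers of the round start with deviation at most $\gamma L$ in absolute value.

\emph{Normalize.} At a blank bin, the residual of $P$ is ideal, so all values remain $O(\epsilon h)$. At a marked bin, $P$ starts from deviation $Z\ge10A$, so its value is $-A+O(\epsilon h)$. After the merges, $(Y,Z)=(-A,A)$ up to $O(\epsilon h)$.

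\emph{Share.} Except with probability $2\sigma q+O(\sigma^2)$, either $v$ has no ball of $E$, or its component is a single edge $\{v,w\}$, where $w$ started blank and has no fault. In the first case, the values at $v$ change by $O(\epsilon h)$, by \eqref{eq:pump}. In the second case, apply Lemma~\ref{lem:pump} to both pumps. Up to $O(\epsilon h)$, we have $Y=-Z$, and $(Z(v),Z(w))$ evolves as follows:
\begin{align*}
v\text{ blank:}&\quad(0,0)\to(-A/2,-A/2)\to(0,0),\\
v\text{ marked:}&\quad(A,0)\to(0,0)\to(A/2,A/2).
\end{align*}

\emph{Clean.} If $Z=O(\epsilon h)$, the three residuals $\xi_1,\xi_2,\xi_3$ of this step are ideal. The new values are $Y=\xi_2-\xi_1$ and $Z=\xi_3-Y$, so the bin is blank. If $Z$ is within $O(\epsilon h)$ of $A/2$ or $A$, the new $Y$ equals $\xi_2-Z-P$, with $P\in[-b,3b]$. This lies in $[-2A,-A/4]$. The new values sum to $\xi_3$, so the bin is marked.

It remains to verify (H), which we do by induction over the batches of the round. Except with probability
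\[
q+2\sigma+\sigma^2\le h^{-10},
\]
a typical bin started blank, has no ball of $E$, and has had no fault so far. By the analysis above, such a bin starts each long piece with deviation $O(\epsilon h)\le\gamma b/2$ in absolute value. It starts each register with deviation at most $3b+O(\epsilon h)\le\gamma L/2$ in absolute value. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Seeds.} Call a bin a \emph{seed} if it is not a candidate of any ball of the piece in \emph{Seed}. A given bin is a seed with probability $p=(1-1/n)^{2An}\ge4e^{-h}$. By Chebyshev's inequality, there are at least $pn/2$ seeds except with probability $O(1/(pn))$.

Apply Lemmas~\ref{lem:tree} and~\ref{lem:level} to the four batches of \emph{Seed} in turn, decreasing $c_1$ if necessary. Except with probability $O(\sigma^2)$, the residuals $\xi_1,\dots,\xi_4$ of a bin are at most $\epsilon h$ in absolute value, and then the bin is blank. At a seed, $\xi_2=\xi_1-A$, so $Z=A+\xi_3-\xi_1$ and $Y=\xi_4-Z$. Hence a seed is marked, except with conditional probability $O(\sigma^2)$.

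\emph{The state stays regular.} Between rounds, a load is at most the degree in $Y\cup Z$, which is binomial with mean $4h/5$. These degrees are negatively associated. By Chebyshev's inequality, the fourth moment condition fails before some round, or after the last, with probability $O(J/n)$.

Let $q_j$ be the fraction of bins that are not blank after $j$ rounds, frozen at the first irregular state. By Lemma~\ref{lem:round},
\[
\E q_j\le(1+2\sigma)\,\E q_{j-1}+O(\sigma^2).
\]
Thus $\E q_J=O(e^{2s}J\sigma^2)=O(s\sigma^{4/5})$. By Markov's inequality, all these states are regular except with probability $O(s\sigma^{3/10})=e^{-\Omega(h)}$.

\emph{Marks spread.} Condition on a given bin $v$ being a seed. Let $T_0=\{v\}$, and let $T_j$ consist of $T_{j-1}$ and its neighbours in $E_j$. Then $\E|T_j|\le e^{2s}$. While the state is regular, apply Lemma~\ref{lem:round} to each bin of $T_{j-1}$ in round $j$. The total failure probability is
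\[
O(Je^{2s}\sigma^{3/2})=O(s\sigma^{3/10}).
\]
So, except with probability $e^{-\Omega(h)}$, either an irregular state occurs or all of the following hold:
\begin{itemize}
\item every bin of $T_J$ is marked after the last round;
\item $|T_J|\le e^{3s}$;
\item every component of $E_j$ that meets $T_{j-1}$ lies in $T_j$.
\end{itemize}
By the last property, the load of $v$ after \emph{Return} depends on the loads before \emph{Return} only through those in $T_J$.

\emph{Lower.} Condition on such a history, and apply Lemma~\ref{lem:tree} to $T_J$. Hypothesis (H) holds as before. Each bin of $T_J$ starts $P$ with deviation $Z\ge10b$. By (F), it receives a number of balls of $P$ dominated by Poisson$(1)$. The next piece brings the total mass to $h$, and Lemma~\ref{lem:level} applies to it. After $P$ is deleted, the load is $h$, plus an ideal residual, minus that number of balls. These couplings fail somewhere in $T_J$ with probability $O(e^{3s}\sigma^2)$.

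The tails of the ideal residual are bounded by absolute constants. So the loads in $T_J$ dominate independent copies of $\lfloor h\rfloor+\zeta$, where $\zeta$ is an integer random variable with a fixed law and finite variance.

\emph{Return.} Consider a second system in which all bins start with independent copies of $\lfloor h\rfloor+\zeta$, independent of the batches $E_j$. Insert $E_J,\dots,E_1$, and let $\tilde X$ be the final load of $v$. By monotonicity, we can couple the systems so that $X_v\ge\tilde X$ outside the failure events above.

In the second system, the balls inserted form one fresh batch of mass $s$. Its tree model gives a final load with mean $\lfloor h\rfloor+\E\zeta+s$, and with variance at most $s+O(1)$ by \eqref{eq:var}. The exploration in Lemma~\ref{lem:tree} and Chebyshev's inequality give
\[
\Pr(\tilde X<h+s/2)=O(1/h).
\]
Now apply Markov's inequality to the number of seeds that fail while all states are regular. With probability $1-O(1/h)$, at least $pn/4\ge e^{-h}n$ bins have load at least $y=\lceil h+s/2\rceil$ after \emph{Return}.

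\emph{The last $n$ balls.} We finish as in \cite{ABKU}. Let $\beta_0=e^{-h}$ and $\beta_j=\beta_{j-1}^2/2^{j+4}$. Divide the last $n$ balls into phases, with $\lfloor n/2^j\rfloor$ balls in phase $j\ge1$. Suppose that phase $j$ starts with at least $\beta_{j-1}n$ bins of load at least $y+j-1$. While fewer than $\beta_jn$ bins have load at least $y+j$, each ball creates another such bin with probability at least $\beta_{j-1}^2/4$. By the Chernoff bound, the phase ends with at least $\beta_jn$ such bins, except with probability $e^{-\beta_jn/4}$.

We have $\ln(1/\beta_j)\le2^j(h+5)$. Hence $\beta_j\ge n^{-1/2}$ for all $j\le\log_2\ln n-\log_2(2h+10)$. With probability $1-O(1/h)$, the final maximum load is therefore at least
\[
h+s/2+\log_2\ln n-O(\ln h).
\]
Since $s=c_1h/20+o(1)$, this is at least $(1+c_1/50)h+\log_2\ln n$ for large $h$. \hfill$\square$

\end{document}
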